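# Improving upon quasi-admissible estimators: sums of squares and the computation of admissible improvements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a $p$-variate normal distribution with identity covariance is to be estimated under quadratic loss. We study estimators $X+\nabla\log m(X)$ for which $\nabla\log m$ is bounded and continuous. If $m$ satisfies Brown's recurrence condition, the estimator is quasi-admissible: its unbiased estimate of risk cannot be lowered. We show that the Stein identity still accounts for all its improvements, once the identity is also applied to squares of polynomials in the mean. Every improvement is an $L^2$ limit of improvements that are proved in this way by one pointwise inequality. It follows that a single algorithm takes any computable estimator of this kind to an admissible improvement, which is strictly better at the origin unless the estimator was already admissible. Recurrence cannot be dropped. For $p\ge3$ there is a computable positive-part estimator that dominates the James–Stein estimator and has no computable admissible improvement.

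## 1. Introduction

Suppose that $X\sim N_p(\theta,I_p)$, with density $f_\theta$, and that estimators of $\theta$ are compared through the risk
$$R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2 .$$
An *improvement* on $\delta$ is an estimator whose risk is nowhere larger than that of $\delta$. For $p\ge 3$ the estimator $X$ is inadmissible (Stein, 1956). It is dominated by the estimator of James and Stein (1961), which is in turn dominated by its positive part:
$$\delta_{JS}(X)=\Big(1-\frac{p-2}{\|X\|^2}\Big)X,\qquad \delta_{JS}^+(X)=\Big(1-\frac{p-2}{\|X\|^2}\Big)_+X .$$

The usual tool for comparing risks is the identity of Stein (1974),
$$E_\theta[(X_i-\theta_i)a(X)]=E_\theta[\partial_i a(X)]. \tag{1.1}$$
For $\delta=X+v(X)$ and a regular perturbation $\gamma$, it gives
$$R(\theta,\delta+\gamma)-R(\theta,\delta)=E_\theta\Delta_\gamma(X),\qquad \Delta_\gamma=\|\gamma\|^2+2\gamma\cdot v+2\operatorname{div}\gamma . \tag{1.2}$$
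The estimator $\delta$ is *quasi-admissible* if $\Delta_\gamma\le0$ has no nonzero continuously differentiable solution; see Bock (1988), Brown (1988) and Maruyama (2007). The estimator $\delta^+_{JS}$ is quasi-admissible. It is nevertheless inadmissible, since admissible estimators are generalized Bayes (Brown, 1971).

Improvements on quasi-admissible estimators have been found by arguments fitted to each case. For $\delta_{JS}$ there are the classes of Li and Kuo (1982), Guo and Pal (1992), Kubokawa (1994), Maruyama (2007) and Maruyama and Takemura (2025, 2026), and the admissible improvement of Kubokawa (1991). Shao and Strawderman (1994) improved on $\delta_{JS}^+$ by altering it on a spherical shell.

Maruyama (2007) drew attention to two general difficulties. First, (1.2) gives no help in improving on a quasi-admissible estimator, even one known to be inadmissible. Second, an improvement should itself be admissible, because otherwise one is left with a harder problem than before. Maruyama and Strawderman (2021, Remark 2.1) also note how hard admissible improvements are to find. This paper treats both difficulties.

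Our starting point is to read (1.1) as $\theta_iE_\theta a=E_\theta[T_ia]$, where the operators $T_i=x_i-\partial_i$ commute. For a real polynomial $q$ and a nonnegative $a\in C_c^\infty$, repeated use gives
$$E_\theta[q(T)^2a]=q(\theta)^2E_\theta a\ge0,$$
although the statistic $q(T)^2a$ may change sign. Hence $\delta+\gamma$ improves on $\delta$ as soon as
$$\Delta_\gamma(x)+\sum_{i=1}^n q_i(T)^2a_i(x)\le0\qquad\text{for all }x \tag{1.3}$$
for finitely many such pairs $(q_i,a_i)$. We call (1.3) a *certificate* for $\gamma$. It does not involve $\theta$. The use of sums of squares, and their duality with moments, is borrowed from polynomial optimization (Lasserre, 2001; Parrilo, 2003).

Throughout, $v=\nabla\log m$ is bounded and continuous. Section 2 shows that, under Brown's recurrence condition, the usual decomposition of the Bayes risk extends to improper priors. Section 3 uses this to prove that, under the same condition, the compactly supported solutions of (1.3) are dense among *all* improvements. Section 4 derives an algorithm, with a stopping rule, for an admissible improvement on any computable estimator of this kind. None of these results needs symmetry. The algorithm does not give a closed form, and we do not bound its running time.

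Section 5 shows that the second difficulty can be insurmountable. We consider computable spherically symmetric estimators that are close to generalized Bayes, in a sense stated there. Such an estimator has a computable admissible improvement exactly when Brown's integral is infinite or is a computable number. We then give a computable improvement on $\delta_{JS}$ for which neither holds. So the problem of finding an admissible improvement is solvable for $\delta_{JS}$, and can become unsolvable after one step of improvement. The nearest result of this kind that we know is the noncomputability of conditional distributions, due to Ackerman, Freer and Roy (2019).

## 2. Quasi-admissibility

We fix an estimator $\delta$ satisfying the following assumption.

**(A)** $\delta(x)=x+v(x)$, where $v=\nabla\log m$, the function $m$ is positive and continuously differentiable, $m(0)=1$, and $\|v\|\le B$ for an integer $B$.

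Brown's recurrence condition will be used in its variational form.

**(Q)** There are Lipschitz functions $\chi_n$ with compact support and values in $[0,1]$ such that $\chi_n(x)=1$ for $\|x\|\le n$ and $\int\|\nabla\chi_n\|^2m\to0$.

Condition (Q) implies quasi-admissibility. Indeed, multiplying $\Delta_\gamma\le0$ by $\chi_n^2m$ and integrating by parts gives $\int\chi_n^2\|\gamma\|^2m\le16\int\|\nabla\chi_n\|^2m$.

For spherically symmetric $m$ the two properties are equivalent. Put $M(r)=r^{p-1}m(x)$ for $\|x\|=r$, and define *Brown's integral*
$$\rho=\int_1^\infty\frac{dr}{M(r)} .$$
If $\rho=\infty$, then (Q) holds with $\chi_n(x)=(1-n^{-1}\int_n^{\|x\|}dr/M)_+$ for $\|x\|\ge n$. If $\rho<\infty$, take a smooth nondecreasing $\kappa$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and set
$$H(r)=\int_r^\infty\frac{\kappa(s)}{M(s)}ds,\qquad \gamma_H(x)=2\nabla\log H(\|x\|). \tag{2.1}$$
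Then $\Delta_{\gamma_H}=-4\kappa'/(MH)\le0$. This construction is due to Brown (1971); see also DasGupta and Strawderman (1997).

For $p\ge3$, conditions (A) and (Q) hold for $\delta^+_{JS}$ and for the estimators $\delta_\alpha$ of Maruyama (2007), whose $m$ is of order $\|x\|^{2-p}$ at infinity. They also hold for soft thresholding, whose $m$ is integrable. The estimator $\delta_{JS}$ violates (A) at the origin, but every improvement on $\delta_{JS}^+$ dominates it.

Write
$$G_\gamma(\theta)=R(\theta,\delta)-R(\theta,\delta+\gamma),\qquad \mathcal D=\{\gamma: G_\gamma(\theta)\ge0\text{ for all }\theta\},$$
where $\gamma$ ranges over measurable vector fields. Since $R(\theta,\delta)\le2p+2B^2$, we have
$$E_\theta\|\gamma\|^2\le 8(p+B^2)\qquad\text{for all }\gamma\in\mathcal D\text{ and all }\theta. \tag{2.2}$$
So $\mathcal D$ is a bounded convex subset of the Hilbert space with norm $\|\gamma\|_0=(E_0\|\gamma\|^2)^{1/2}$. It is closed by Fatou's lemma.

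A *prior* is a nonzero measure $\pi$ for which $m_\pi(x)=\int f_\theta(x)\pi(d\theta)$ is finite for all $x$. Its generalized Bayes estimator is $\delta_\pi=x+\nabla\log m_\pi$. Put
$$d_\pi=\delta_\pi-\delta,\qquad J(\pi)=\int\|d_\pi\|^2m_\pi .$$
Integration by parts gives, for $\gamma\in C_c^\infty$,
$$-\int\Delta_\gamma\, m_\pi=\int(2\gamma\cdot d_\pi-\|\gamma\|^2)m_\pi . \tag{2.3}$$
The supremum of (2.3) over $\gamma\in C_c^\infty$ is $J(\pi)$. In particular, $J$ is convex.

**Theorem 2.1.** *Assume (A) and (Q). If $\pi$ is a prior with $J(\pi)<\infty$, then every $\gamma\in\mathcal D$ satisfies*
$$\int G_\gamma\,d\pi+\int\|\gamma-d_\pi\|^2m_\pi=J(\pi). \tag{2.4}$$

For finite $\pi$ this is the familiar decomposition of the Bayes risk. When $\delta=\delta_\pi$ it gives $\mathcal D=\{0\}$, which is Brown's (1971) admissibility theorem for bounded risk. We need it for improper priors about which only $J(\pi)<\infty$ is known.

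The proof truncates $\pi$, as in the method of Blyth (1951). We write $\langle\cdot\rangle$ for the integral with respect to $f_\theta(x)\,dx\,\pi(d\theta)$, and $E(\cdot\mid x)$ for the posterior expectation.

**Lemma 2.1.** *Assume (A), and let $J(\pi)<\infty$ and $\gamma\in\mathcal D$. For a Lipschitz function $u$ with compact support and values in $[0,1]$, put*
$$\bar u(\theta)=E_\theta u(X),\qquad \tilde u(x)=\{E(\bar u^2\mid x)\}^{1/2},\qquad K^2=\int\tilde u^2\|\gamma\|^2m_\pi .$$
*Then $K<\infty$ and*
$$\Big|\int\bar u^2G_\gamma\,d\pi+K^2-2\int\tilde u^2\,\gamma\cdot d_\pi\, m_\pi\Big|\le4K\varepsilon, \tag{2.5}$$
*where $\varepsilon\ge0$ satisfies, for a constant $C$ depending only on $p$ and $B$,*
$$\varepsilon^2\le C\int\|\nabla u\|^2m_\pi+C\big\langle(\bar u-u)^2\|d_\pi\|^2\big\rangle . \tag{2.6}$$
*In particular, $K\le2J(\pi)^{1/2}+4\varepsilon$.*

*Proof.* The measure $\bar u^2\pi$ has total mass at most $\int u\,m_\pi<\infty$. So $K^2=\langle\bar u^2\|\gamma\|^2\rangle$ is finite by (2.2). Define
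$$\varepsilon^2=\big\langle(\bar u-\tilde u)^2\|\delta-\theta\|^2\big\rangle .$$

We first prove (2.6). Let $y=\bar u(\theta)-u(x)$. The triangle inequality gives $(\tilde u-u)^2\le E(y^2\mid x)$. Also $E(\|\delta-\theta\|^2\mid x)=\|d_\pi\|^2+\tau$, where $\tau=\operatorname{div}\delta_\pi\ge0$ is the trace of the posterior covariance. Hence
$$\varepsilon^2\le2\big\langle y^2(\|\delta-\theta\|^2+\|d_\pi\|^2+\tau)\big\rangle .$$
For $\pi$-almost every $\theta$ we have $E_\theta\|d_\pi\|^2<\infty$. For such $\theta$, the identity (1.1) gives
$$E_\theta[y^2\tau]=E_\theta\big[(\delta_\pi-\theta)\cdot\{y^2(X-\theta)+2y\nabla u\}\big].$$
Its use is justified by inserting a cutoff and applying monotone convergence on the left. Since $\|\delta-\theta\|\le B+\|x-\theta\|$ and $\delta_\pi=\delta+d_\pi$, it follows that
$$\varepsilon^2\le C\big\langle y^2(1+\|x-\theta\|^2+\|d_\pi\|^2)+\|\nabla u\|^2\big\rangle .$$
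The Gaussian Poincaré inequality states that $E_\theta y^2\le E_\theta\|\nabla u\|^2$. By (1.1) again,
$$E_\theta[y^2\|X-\theta\|^2]=pE_\theta y^2-2E_\theta[y\nabla u\cdot(X-\theta)]\le(p+2)E_\theta\|\nabla u\|^2+\tfrac12E_\theta[y^2\|X-\theta\|^2].$$
These two bounds give (2.6).

Now $-G_\gamma(\theta)=E_\theta[\|\gamma\|^2+2\gamma\cdot(\delta-\theta)]$ and $E(\delta-\theta\mid x)=-d_\pi$. So the expression inside the absolute value in (2.5) equals
$$-2\big\langle(\bar u^2-\tilde u^2)\,\gamma\cdot(\delta-\theta)\big\rangle .$$
Since $\langle(\bar u+\tilde u)^2\|\gamma\|^2\rangle\le4K^2$, the Cauchy–Schwarz inequality gives (2.5). The last assertion follows from (2.5), $G_\gamma\ge0$ and $\tilde u\le1$. ∎

*Proof of Theorem 2.1.* Let $\psi=(m_\pi/m)^{1/2}$, so that $\int\|\nabla\psi\|^2m=J(\pi)/4$. For $u=\chi_n\min(1,N/\psi)$ we have
$$\int\|\nabla u\|^2m_\pi\le2N^2\int\|\nabla\chi_n\|^2m+2\int_{\{\psi>N\}}\|\nabla\psi\|^2m .$$
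Let $N\to\infty$, with $n=n(N)\ge N$ so large that the right side tends to zero. Then $u$, $\bar u$ and $\tilde u$ tend to $1$ pointwise. By (2.6) and dominated convergence, $\varepsilon\to0$. So $K$ stays bounded, and Fatou's lemma gives $\int\|\gamma\|^2m_\pi<\infty$.

We can now pass to the limit in (2.5). The first term tends to $\int G_\gamma d\pi$, by Fatou's lemma and $\bar u\le1$. The other two converge by dominated convergence. The limit is (2.4). ∎

## 3. A dense class of estimators improving upon a quasi-admissible estimator

Let $\mathcal S$ be the convex cone of finite sums $\sum_iq_i(T)^2a_i$, with real polynomials $q_i$ and nonnegative $a_i\in C_c^\infty$. Let
$$\mathcal C=\{\gamma\in C_c^\infty(\mathbb R^p;\mathbb R^p):\ \Delta_\gamma+S\le0\text{ for some }S\in\mathcal S\}.$$
This is a convex subset of $\mathcal D$ containing $0$. Our first main result is the following.

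**Theorem 3.1.** *Assume (A).*

1. *If $\delta$ is not generalized Bayes, some $\gamma\in\mathcal C$ has $G_\gamma(\theta)>0$ for every $\theta$.*
2. *If (Q) holds, then $\mathcal D$ is the closure of $\mathcal C$ in the norm $\|\cdot\|_0$.*

In part 2 the risk functions also converge, uniformly on bounded sets. This follows from (2.2) and the Cauchy–Schwarz bound
$$E_\theta\|\gamma\|^2\le e^{\|\theta\|^2/2}\,\|\gamma\|_0\,(E_{2\theta}\|\gamma\|^2)^{1/2},$$
applied to differences of elements of $\mathcal D$.

The proof is by duality, and the first lemma identifies the dual cone of $\mathcal S$. It is a form of the Bernstein–Widder description of Laplace transforms (Widder, 1934). We use the following theorem of Nussbaum (1965). Let $\Lambda$ be a linear functional on the real polynomials in $\theta_1,\dots,\theta_p$. If $\Lambda$ is nonnegative on squares and $\sum_N\Lambda(\theta_i^{2N})^{-1/(2N)}=\infty$ for each $i$, then $\Lambda$ is integration against a nonnegative measure.

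**Lemma 3.1.** *Let $\mu$ be a nonzero nonnegative Radon measure with $\int S\,d\mu\ge0$ for all $S\in\mathcal S$. Then $\mu(dx)=m_\pi(x)dx$ for a prior $\pi$.*

*Proof.* Let $\tilde\mu=e^{\|x\|^2/2}\mu$, let $\eta\in C_c^\infty$ be an even probability density, and put $L=\tilde\mu*\eta$. We have $T_ia=-e^{\|x\|^2/2}\partial_i(e^{-\|x\|^2/2}a)$. Taking $a(x)=e^{\|x\|^2/2}\eta(y-x)$ in the hypothesis therefore gives
$$q(\partial)^2L(y)\ge0\qquad\text{for all }q\text{ and }y .$$

Fix $y$ and let $l(t)=L(ty)$. All derivatives of $l$ of even order are nonnegative. Taylor's formula then gives $l(s+2)+l(s-2)\ge2\cdot4^Nl^{(2N)}(s)/(2N)!$, so
$$0\le\frac{l^{(2N)}(s)}{(2N)!}\le4^{-N}\max_{[-3,3]}l\qquad(|s|\le1). \tag{3.1}$$

The functional $\Lambda(q)=q(\partial)L(0)$ is nonnegative on squares, and $\Lambda((y\cdot\theta)^n)=l^{(n)}(0)$. By (3.1) and Nussbaum's theorem, it is integration against a measure $\sigma_\eta$. The bound (3.1) also shows that $\int\cosh(y\cdot\theta)\,d\sigma_\eta<\infty$, and that $l(1)=\lim_N\sum_{n<2N}l^{(n)}(0)/n!$. Thus
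$$L(y)=\int e^{y\cdot\theta}\sigma_\eta(d\theta).$$

Put $\hat\eta(\theta)=\int e^{x\cdot\theta}\eta(x)dx\ge1$. If $\eta_1$ and $\eta_2$ are two such densities, computing $\tilde\mu*\eta_1*\eta_2$ in both orders gives $\hat\eta_2\sigma_{\eta_1}=\hat\eta_1\sigma_{\eta_2}$. So $\sigma=\sigma_\eta/\hat\eta$ does not depend on $\eta$. Its Laplace transform $L_\sigma$ is finite, and $\tilde\mu*\eta=L_\sigma*\eta$ for every $\eta$. Hence $\tilde\mu=L_\sigma\,dx$, and $\pi(d\theta)=\sigma(d\theta)/f_0(\theta)$ is the required prior. ∎

We also need a perturbation that lowers the estimate of risk on a given shell, at a cost inside the unit ball. For $r>1$ let $c_r=r^4(r^2+Br+p)$ and
$$\zeta_r(x)=x\exp\{-c_r/(r^2-\|x\|^2)\}\quad(\|x\|<r),\qquad \zeta_r(x)=0\quad(\|x\|\ge r).$$
For $0<\epsilon\le1$ and $1\le\|x\|<r$, differentiation gives
$$\Delta_{\epsilon\zeta_r}\le\epsilon\, e^{-c_r/(r^2-\|x\|^2)}\big(r^2+2Br+2p-4c_r/r^4\big)<0. \tag{3.2}$$
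On the unit ball, $\Delta_{\epsilon\zeta_r}=O(\epsilon)$. Put $\omega(x)=\min\{1,(2-\|x\|)_+\}$. Given $t>0$ and $r>1$, every sufficiently small $\epsilon>0$ therefore satisfies
$$\Delta_{\epsilon\zeta_r}\le t\omega\quad\text{everywhere, with strict inequality for }\|x\|<r. \tag{3.3}$$

**Lemma 3.2.** *Assume (A), and suppose that $\delta$ is not generalized Bayes.*

1. *There are $\gamma_0\in C_c^\infty$, $S_0\in\mathcal S$ and $t_0>0$ with $\Delta_{\gamma_0}+S_0\le-t_0\omega$.*
2. *Let $\ell$ be a real concave functional on $C_c^\infty(\mathbb R^p;\mathbb R^p)$ with $s=\sup_{\mathcal C}\ell<\infty$. Then there is a measure $\pi$, either a prior or zero, such that*
$$\ell(\gamma)-\int\Delta_\gamma\,m_\pi\le s\qquad\text{for all }\gamma\in C_c^\infty. \tag{3.4}$$

*Proof.* In the vector space $C_c$ of continuous functions with compact support, consider the convex set
$$\mathcal A=\{h\in C_c:\ h\ge\Delta_\gamma+S\text{ for some }\gamma\in C_c^\infty,\ S\in\mathcal S\}.$$
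It contains $\mathcal S$, every $\Delta_\gamma$ and every nonnegative element of $C_c$. By (3.3), for each $h\in C_c$ we have $\omega+\lambda h\in\mathcal A$ when $|\lambda|$ is small. That is, $\omega$ is an algebraic interior point of $\mathcal A$.

[part 1] Suppose that $\mathcal A$ does not meet the ray $\{-t\omega:t>0\}$. Since $\mathcal A$ has an algebraic interior point, a nonzero linear functional separates the two sets. Letting $t\to0$, we may take it to be nonnegative on $\mathcal A$. It is then a positive functional on $C_c$, hence a Radon measure. By Lemma 3.1 this measure is $m_\pi dx$ for a prior $\pi$.

Thus $\int\Delta_\gamma m_\pi\ge0$ for all $\gamma\in C_c^\infty$. By (2.3) we get $J(\pi)=0$, so $\delta=\delta_\pi$, contrary to assumption.

[part 2] The point $0$ lies strictly between $\omega$ and $-t_0\omega\in\mathcal A$, so it too is an algebraic interior point. On $\mathcal A$ define
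$$\Phi(h)=\sup\{\ell(\gamma):\ \Delta_\gamma+S\le h\text{ for some }S\in\mathcal S\}.$$
This function is concave and nondecreasing, and $\Phi(0)=s$. Being finite at an algebraic interior point, it is finite on $\mathcal A$. The Hahn–Banach theorem, applied to its directional derivative at $0$, gives a linear functional $\Lambda$ with $\Phi(h)\le s+\Lambda(h)$ on $\mathcal A$.

Since $\Phi$ is nondecreasing, $\Lambda$ is positive. The choice $h=\Delta_\gamma+S$ gives
$$\ell(\gamma)\le s+\Lambda(\Delta_\gamma)+\Lambda(S).$$
As $\mathcal S$ is a cone, $\Lambda\ge0$ on $\mathcal S$. Lemma 3.1 and the choice $S=0$ now give (3.4). ∎

*Proof of Theorem 3.1.* [part 1] By Lemma 3.2, $G_{\gamma_0}(\theta)\ge t_0E_\theta\omega>0$.

[part 2] If $\delta$ is generalized Bayes, then $\mathcal D=\{0\}$ by Theorem 2.1. Assume that it is not, and that some $\gamma_1\in\mathcal D$ lies outside the closure of $\mathcal C$. Then a continuous linear functional separates $\gamma_1$ strictly from $\mathcal C$. Since $\mathcal D$ is bounded, we may take it of the form
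$$\ell(\gamma)=2\int\gamma\cdot F\,dx,\qquad F\in C_c^\infty,\qquad s=\sup_{\mathcal C}\ell<\ell(\gamma_1).$$

Take $\pi$ from Lemma 3.2. It is not zero, because $\ell$ is unbounded above on $C_c^\infty$. Using (2.3) and taking the supremum over $\gamma$ in (3.4), we find
$$\int\|d_\pi+F/m_\pi\|^2m_\pi\le s .$$
Since $F$ has compact support, $J(\pi)<\infty$. Theorem 2.1 then shows that $\int\|\gamma_1\|^2m_\pi<\infty$ and that
$$\int(2\gamma_1\cdot d_\pi-\|\gamma_1\|^2)m_\pi=\int G_{\gamma_1}d\pi\ge0 .$$
Therefore
$$\ell(\gamma_1)\le\int\{2\gamma_1\cdot(d_\pi+F/m_\pi)-\|\gamma_1\|^2\}m_\pi\le\int\|d_\pi+F/m_\pi\|^2m_\pi\le s,$$
which is a contradiction. ∎

The same argument determines which polynomials are needed for a first improvement. The *degree* of a certificate is the largest degree of its $q_i$.

**Corollary 3.1.** *Assume (A), and put $L=e^{\|x\|^2/2}m$. A nonzero $\gamma\in C_c^\infty$ with a certificate of degree at most $k$ exists if and only if the distribution $q(\partial)^2L$ fails to be nonnegative for some $q$ of degree at most $k$.*

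*Proof.* The second condition says that $\int Sm<0$ for some $S\in\mathcal S$ of degree at most $k$. Integrating (1.3) against $m$ gives $\int\|\gamma\|^2m+\int Sm\le0$, so the condition is necessary.

Conversely, suppose that no such $\gamma$ exists. Repeat the separation in part 1 of Lemma 3.2, using only degrees at most $k$. This gives a nonzero Radon measure $\mu\ge0$ with $\int S\,d\mu\ge0$ for all these $S$, and $\int\Delta_\gamma d\mu\ge0$ for all $\gamma$. Scaling $\gamma$ shows that $\int(\operatorname{div}\gamma+\gamma\cdot v)d\mu=0$ for $\gamma\in C_c^\infty$, and hence for $\gamma\in C^1_c$. Taking $\gamma=F/m$ shows that $\mu/m$ has zero gradient. So $\mu$ is a positive multiple of $m\,dx$, and the second condition fails. ∎

For $\delta_{JS}^+$ the least degree is two. Degree one does not suffice, because $\log L$ is convex. On the other hand, $\partial_1^2L$ jumps where the first axis crosses the sphere $\|x\|^2=p-2$. It is therefore not convex in $x_1$, and $q=\theta_1^2$ meets the condition.

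## 4. Computing an admissible improvement

Since $R(0,\delta+\gamma)=\|\delta+\gamma\|_0^2$, a unique $\gamma_*\in\mathcal D$ minimizes the risk at the origin. Put
$$\delta_*=\delta+\gamma_*,\qquad V=G_{\gamma_*}(0).$$
By uniqueness, $\delta_*$ is admissible. It is a restricted Bayes solution in the sense of Hodges and Lehmann (1952), and its existence is classical. But it is defined by constraints on an unbounded set of $\theta$, and solving the problem on a ball does not tell how far one is from $\delta_*$. Theorem 3.1 supplies the missing bound.

We use the standard notions of computable analysis (Pour-El and Richards, 1989). A real number is *computable* if an algorithm, given $n$, returns a rational within $2^{-n}$ of it. A continuous function on $\mathbb R^p$ is *computable* if an algorithm, given $n$, returns a polynomial with rational coefficients within $2^{-n}$ of it on $\{\|x\|\le n\}$. An estimator is computable if it agrees almost everywhere with a function whose coordinates are computable.

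Elementary operations preserve computability, and maxima and integrals over balls of rational radius can be computed. A function with a known Lipschitz constant is computable as soon as it can be evaluated to any accuracy at rational points.

**Theorem 4.1.** *Assume (A) and (Q).*

1. *If $\delta$ is generalized Bayes, then $\delta_*=\delta$. Otherwise $V>0$ and*
$$V=\min\{J(\pi):\ \pi\text{ is a prior with }\pi(\{0\})\ge1\},$$
*and $\delta_*=\delta_\pi$ for every minimizing prior $\pi$.*
2. *For every $\gamma\in\mathcal C$ and every finitely supported prior $\pi$ with $\pi(\{0\})\ge1$,*
$$\|\delta+\gamma-\delta_*\|_0^2\le J(\pi)-G_\gamma(0). \tag{4.1}$$
*The infimum of the right side over such pairs is zero.*
3. *For each $p$ there is one algorithm that computes $\delta_*$ from $B$ and a program for $v$, for every computable $\delta$ satisfying (A) and (Q).*

We need a standard regularity property.

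**Lemma 4.1.** *An admissible estimator with risk at most $N$ has a version with Lipschitz constant $2p\exp(1/2+C_p\sqrt N)$, where $C_p$ depends only on $p$.*

*Proof.* By Brown (1971), the estimator agrees almost everywhere with some $\delta_\pi$. The Jacobian of $\delta_\pi$ is the posterior covariance, so $\delta_\pi$ is a monotone map.

Fix $x$ with $b=\delta_\pi(x)-x\ne0$. For $z$ within distance $1/2$ of $x+b/\|b\|$, monotonicity gives
$$(\delta_\pi(z)-x)\cdot(z-x)\ge b\cdot(z-x)\ge\|b\|/2 .$$
So $\|\delta_\pi(z)-x\|\ge\|b\|/3$ for these $z$. The bound on the risk at $\theta=x$ now yields $\|\nabla\log m_\pi(x)\|=\|b\|\le C_p\sqrt N$.

If $e_i$ is the $i$th coordinate vector, then
$$E(e^{\pm(\theta_i-x_i)}\mid x)=e^{1/2}m_\pi(x\pm e_i)/m_\pi(x). \tag{4.2}$$
Hence each posterior variance is at most $2\exp(1/2+C_p\sqrt N)$. ∎

*Proof of Theorem 4.1.* [part 1] The first assertion follows from Theorem 2.1. Suppose that $\delta$ is not generalized Bayes. Then $V>0$ by Theorem 3.1. If $\pi(\{0\})\ge1$ and $J(\pi)<\infty$, then (2.4) with $\gamma=\gamma_*$ gives
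$$J(\pi)\ge V+\|\delta_*-\delta_\pi\|_0^2. \tag{4.3}$$
Apply Lemma 3.2 to $\ell(\gamma)=G_\gamma(0)=-\int\Delta_\gamma f_0$, and add a unit mass at $0$ to the resulting measure. This gives a prior $\pi$ with $-\int\Delta_\gamma m_\pi\le V$ for all $\gamma\in C_c^\infty$. By (2.3), $J(\pi)\le V$. Together with (4.3), this proves part 1.

[part 2] Since $\delta_*$ is the point of least norm in the convex set $\delta+\mathcal D$, we have $\|\gamma-\gamma_*\|_0^2\le V-G_\gamma(0)$. Also $V\le J(\pi)$ by (2.4). This proves (4.1).

By Theorem 3.1, $\sup_{\mathcal C}G_\gamma(0)=V$. It remains to find, for each $\epsilon>0$, a finitely supported $\pi$ with $\pi(\{0\})\ge1$ and $J(\pi)\le V+\epsilon$. The sets
$$\{\gamma:\ G_\gamma(0)\ge V+\epsilon,\ G_\gamma(\theta)\ge-\eta\},\qquad\theta\in\mathbb R^p,\ \eta>0,$$
are bounded, closed and convex, hence weakly compact. Their intersection is empty. So there are $\theta_1,\dots,\theta_n$ and $\eta>0$ such that the constraints $G_\gamma(\theta_j)\ge-\eta$ force $G_\gamma(0)<V+\epsilon$.

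These constraints hold strictly at $\gamma=0$. There are therefore Lagrange multipliers $\lambda_j\ge0$ with
$$G_\gamma(0)+\sum_j\lambda_j\{G_\gamma(\theta_j)+\eta\}\le V+\epsilon$$
whenever $\delta+\gamma$ has finite risk. Let $\pi$ be the sum of a unit mass at $0$ and masses $\lambda_j$ at $\theta_j$. The choice $\gamma=d_\pi$ gives $J(\pi)=\int G_{d_\pi}d\pi\le V+\epsilon$.

[part 3] We produce two lists. The first consists of the finitely supported priors with rational atoms and weights and with $\pi(\{0\})\ge1$. By part 2 and continuity, the infimum of $J$ over this list is $V$.

For the second, let $b_r(x)=\exp\{-1/(r^2-\|x\|^2)\}$ for $\|x\|<r$, and $b_r(x)=0$ otherwise. Enumerate all pairs
$$\gamma=b_rP_0+\epsilon\zeta_{r+1},\qquad S=\sum_{i=1}^nq_i(T)^2(b_rP_i^2). \tag{4.4}$$
Here $r\ge2$ is an integer, $\epsilon\in(0,1]$ is rational, and the $q_i$, the $P_i$ and the coordinates of $P_0$ are polynomials with rational coefficients. Accept $\gamma$ if
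$$\max_{\|x\|\le r}(\Delta_\gamma+S)<0. \tag{4.5}$$
When (4.5) is true, a finite computation confirms it, and we interleave these computations over all pairs. Outside the ball we have $S=0$, and $\Delta_\gamma\le0$ by (3.2). So every accepted $\gamma$ lies in $\mathcal C$. The second list consists of $0$ and the accepted $\gamma$.

We claim that the supremum of $G_\gamma(0)$ over this list is $V$. If $\delta$ is generalized Bayes, then $V=0$ and the claim is clear. Otherwise take $\gamma_1\in\mathcal C$ with $\Delta_{\gamma_1}+S_1\le0$, and take $\gamma_0,S_0,t_0$ from Lemma 3.2. Choose an integer $r\ge2$ such that $\gamma_0$, $\gamma_1$ and all the functions $a_i$ in $S_0$ and $S_1$ are supported in $\{\|x\|<r\}$. For small positive rationals $\lambda$ and $\epsilon$, put
$$\gamma=(1-2\lambda)\gamma_1+\lambda\gamma_0+\lambda\epsilon\zeta_{r+1},\qquad S=(1-2\lambda)S_1+\lambda S_0 .$$
Convexity gives $\Delta_\gamma+S\le\lambda(\Delta_{\epsilon\zeta_{r+1}}-t_0\omega)$, so (4.5) holds by (3.3).

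Write this $S$ as $\sum_iq_i(T)^2a_i$. For $\eta>0$, the functions $\{(1-2\lambda)\gamma_1+\lambda\gamma_0\}/b_r$ and $(a_i/b_r+\eta)^{1/2}$ are smooth on the closed ball of radius $r$. They can be approximated there by rational polynomials, together with any fixed number of derivatives. Take $\eta$ small, and approximate the coefficients of the $q_i$ by rationals. This gives a pair of the form (4.4) that still satisfies (4.5). By taking $\lambda$ small, its gain at the origin can be made arbitrarily close to $G_{\gamma_1}(0)$. The claim follows.

For members of the two lists, $J(\pi)$ and $G_\gamma(0)$ are Gaussian integrals of computable functions with known growth bounds, so they can be computed. Given a tolerance, search until $J(\pi)-G_\gamma(0)$ is confirmed to be below it. The search terminates, and (4.1) bounds the distance from $\delta+\gamma$ to $\delta_*$.

Finally, Lemma 4.1 with $N=2p+2B^2$ gives a known Lipschitz constant for $\delta_*$. So $\delta_*(x)$ is within a known error of its average over a small cube $U$ centered at $x$. This average differs from that of $\delta+\gamma$ by at most $(|U|\min_Uf_0)^{-1/2}\|\gamma-\gamma_*\|_0$. Hence $\delta_*(x)$ can be computed to any accuracy. ∎

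Each approximation $\delta+\gamma$ found in this search is itself an improvement on $\delta$, and comes with a certificate.

## 5. An improvement upon the James–Stein estimator with no computable admissible improvement

In this section $m$ is spherically symmetric. We use the following condition of closeness to a generalized Bayes estimator. It holds trivially when $\delta$ is generalized Bayes.

**(F)** There is a prior $\pi$ with $J(\pi)<\infty$ such that $m_\pi/m$ is bounded above and away from zero.

We also use the ray test of Brown (1971, Theorem 6.4.4). If $\delta_\nu$ is admissible and has bounded risk, then
$$\int_1^\infty\frac{dr}{r^{p-1}m_\nu(rz)}=\infty\qquad\text{for almost every unit vector }z. \tag{5.1}$$

**Theorem 5.1.** *Let $\delta$ be computable and satisfy (A), with $m$ spherically symmetric.*

1. *If $\rho$ is infinite or is a computable number, then $\delta$ has a computable admissible improvement.*
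2. *If (F) holds, the converse is also true.*

*Proof.* [part 1] If $\rho=\infty$, apply Theorem 4.1. If $\rho$ is finite and computable, take $\kappa$ in (2.1) to be computable. Then $H$ and $\gamma_H$ are computable.

By (A), $M(s)\le CM(r)$ for $2\le r\le s\le r+1$. So $MH$ is bounded away from zero on $[2,\infty)$, and $\gamma_H$ is bounded. Thus $\delta+\gamma_H$ improves on $\delta$, and it satisfies (A) with $m$ replaced by a multiple of $mH^2$. It also satisfies (Q), because $1/(MH^2)=(1/H)'$ on $[2,\infty)$ and $H\to0$. Apply Theorem 4.1 to $\delta+\gamma_H$.

[part 2] Suppose that $\rho<\infty$ and that $\delta+\gamma=\delta_\nu$ is a computable admissible improvement. Put
$$W(r)=\int_{\|x\|\le r}\|\gamma\|^2m .$$

We first show that $W(r)\to\infty$. Otherwise, for almost every unit vector $z$,
$$\int_1^\infty\|\gamma(rz)\|\,dr\le\Big(\rho\int_1^\infty\|\gamma(rz)\|^2M(r)\,dr\Big)^{1/2}<\infty .$$
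Since $\gamma=\nabla\log(m_\nu/m)$, the ratio $m_\nu/m$ is then bounded away from zero on the ray through $z$. As $\rho<\infty$, this contradicts (5.1).

Next we bound $W$ from above. Constants now may depend on $\delta$ and on the prior $\pi$ in (F), but not on $r$. For $r\ge2$, apply Lemma 2.1 with this prior and with
$$u(x)=\min\big\{1,\ (2H(\|x\|)/H(r)-1)_+\big\}.$$
Since $H'=-1/M$ on $[2,\infty)$, we have $\int\|\nabla u\|^2m_\pi\le C/H(r)$. The last term of (2.6) is at most $CJ(\pi)$, and $H(r)\le\rho$. The lemma therefore gives $K^2\le C/H(r)$.

By (A), (F) and (4.2), there is a constant $C_1$ such that the posterior at any $x$ gives probability at least $1/2$ to $\{\|\theta-x\|\le C_1\}$. For $\|\theta\|\le r+C_1$, the number $\bar u(\theta)\ge P_\theta(\|X\|\le r)$ is bounded below by a positive constant. So $\tilde u$ is bounded below by a positive constant on $\{\|x\|\le r\}$, and $W(r)\le CK^2$. Hence there is an integer $C_2$ with
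$$W(r)\int_r^\infty\frac{ds}{M(s)}\le C_2\qquad(r\ge2). \tag{5.2}$$

For integers $r$, both $W(r)$ and $\int_1^rds/M$ can be computed. To find $\rho$ to within $2^{-n}$, search for an $r$ with $W(r)>2^{n+1}C_2$, and compute $\int_1^rds/M$ to within $2^{-n-1}$. The search terminates because $W(r)\to\infty$, and (5.2) bounds the tail. So $\rho$ is computable. ∎

We now construct the example. The device of hiding the halting problem in a slowly converging quantity goes back to Specker (1949). Enumerate all programs. For $n\ge1$, put $\lambda_n=1/(t_n+2)$ if the $n$th program halts after $t_n$ steps, and $\lambda_n=0$ if it never halts. Put $\lambda_0=1/2$, and for $t\ge0$ define
$$h(t)=\sum_{n=0}^\infty4^{-n}\lambda_ne^{-\lambda_nt},\qquad\beta(t)=-h'(t)/h(t).$$
Running the $n$th program for $N$ steps determines $\lambda_n$ to within $1/N$. So $h$, $h'$ and $\beta$ are computable. On the other hand,
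$$\int_0^\infty h(t)\,dt=1+\sum_{n\ge1:\ \text{program }n\text{ halts}}4^{-n} \tag{5.3}$$
is not computable, since approximations to it would decide which programs halt.

The number $\beta(t)$ is a weighted mean of the $\lambda_n$, and $-\beta'(t)$ is the corresponding variance. Hence $0<\beta\le1/2$ and $-1/4\le\beta'\le0$. For $p\ge3$ and an integer $s_0\ge6$, put
$$s=s_0+\log\max(w,1),\qquad\xi(w)=\frac{2\{1+\beta(\log s)\}}{s},\qquad\phi(w)=\min\{w,\ p-2-\xi(w)\},$$
and consider
$$\delta_\phi(X)=\Big(1-\frac{\phi(\|X\|^2)}{\|X\|^2}\Big)X. \tag{5.4}$$
The function $\phi$ is nondecreasing, takes values in $[0,p-2]$ and tends to $p-2$. For large $w$ it lies just below the curve $p-2-2/\log w$, the known boundary for admissibility (Brown, 1971; Maruyama and Strawderman, 2016).

**Theorem 5.2.** *Let $p\ge3$ and let $s_0$ be a sufficiently large integer. Then the estimator (5.4) is computable and satisfies (A), and the following hold.*

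1. *$R(\theta,\delta_\phi)<R(\theta,\delta_{JS})$ for every $\theta$.*
2. *No admissible improvement on $\delta_\phi$ is computable.*

*Proof.* Computability and (A) are clear from the formulas. Note that $0<\xi\le3/s_0\le1/2$.

[part 1] With $w=\|x\|^2$, the unbiased estimate of the risk of $\delta_\phi$ is
$$p-\frac{(p-2)^2}{w}+\frac{(\phi-p+2)^2}{w}-4\phi' .$$
Let $D(w)$ be this quantity minus the corresponding one for $\delta_{JS}^+$. For $w<p-2-3/s_0$ we have $\phi(w)=w$, so $D=0$. For $p-2-3/s_0<w<p-2$ we have $D\le5$, because $\phi'\ge0$. For $w>p-2$, writing $b=1+\beta(\log s)\in[1,3/2]$, we have
$$D=\frac{\xi^2+4\,d\xi/ds}{w}\le\frac{4b^2-8b}{s^2w}\le-\frac3{s^2w}.$$

Put $a=\sqrt{p-2}$, and write $\theta=tz$ with $t\ge0$ and $\|z\|=1$. Then $f_\theta(x)=e^{-t^2/2+tx\cdot z}f_0(x)$. On the ball $\{\|x\|<a\}$, the vector $\delta_{JS}(x)$ is a negative multiple of $x$. Pairing $x$ with $-x$ therefore gives
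$$R(\theta,\delta_{JS})-R(\theta,\delta_{JS}^+)=\int_{\|x\|<a}(\|\delta_{JS}\|^2-2\theta\cdot\delta_{JS})f_\theta\ \ge\ e^{-t^2/2}\int_{\|x\|<a}\|\delta_{JS}\|^2f_0 .$$

The shell on which $D$ can be positive lies in this ball and has volume $O(1/s_0)$. On the set $\{x\cdot z\ge3a,\ \|x\|\le4a\}$, the function $-D$ is at least a constant multiple of $s_0^{-2}$. So there are positive constants $c$ and $C$, depending only on $p$, with
$$e^{t^2/2}\{R(\theta,\delta_{JS})-R(\theta,\delta_\phi)\}\ge c\,(1+s_0^{-2}e^{3at})-Cs_0^{-1}e^{at}.$$
Since $1+y^3\ge y$ for $y\ge0$, the right side is at least $(cs_0^{-2/3}-Cs_0^{-1})e^{at}$. This is positive when $s_0$ is large.

[part 2] As a function of $w$, $m$ satisfies $d\log m/dw=-\phi/(2w)$. For $w\ge p-2$ this gives
$$m=c_0\,w^{1-p/2}\,\frac{s}{h(\log s)}$$
with a computable constant $c_0>0$. The substitution $t=\log s$ yields
$$\int_a^\infty\frac{dr}{M(r)}=\frac12\int_{p-2}^\infty\frac{dw}{w^{p/2}m}=\frac1{2c_0}\int_{t_*}^\infty h(t)\,dt,\qquad t_*=\log\{s_0+\log(p-2)\}.$$
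By (5.3), $\rho$ is finite and not computable.

It remains to check (F). Take $\pi(d\theta)=m(\theta)d\theta$. Since $\log m$ is Lipschitz, $m_\pi/m$ is bounded above and away from zero. Also $\nabla\log m_\pi(x)=E(v(\theta)\mid x)$, so Jensen's inequality gives
$$J(\pi)\le\int E_\theta\|v(X)-v(\theta)\|^2\,m(\theta)\,d\theta .$$
The field $v$ is Lipschitz. Its derivatives are $O(\|x\|^{-2})$, because $\phi$ and $w\phi'$ are bounded. So the expectation is $O(\|\theta\|^{-4})$. Since $\xi\to0$, we have $m(\theta)=O(\|\theta\|^{3-p})$, and the integral converges. Part 2 of Theorem 5.1 completes the proof. ∎

In particular, for the estimator (5.4) the admissible improvement $\delta_*$ exists but cannot be computed. So condition (Q) cannot be removed from Theorem 4.1.
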